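\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\up}{up}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}
\begin{center}
{\bfseries\sffamily\huge Sparseness-Enforcing Projections\\ in Constant Space\par}\medskip
{\sffamily\Large A Faster Algorithm and a Sharp Threshold for Linear Time\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
\textbf{Abstract.}
We study the Euclidean projection onto a level set of Hoyer's sparseness measure when the input may only be read and the workspace is constant.
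The known algorithm for this setting takes $O(nw)$ operations for $n$ entries of $w$ bits, which is linear only if the precision is fixed.
We give a randomized algorithm that is always exact and has expected running time $O(n\min\{\sqrt{w},\,w/\log(2+\eta)\})$.
Here $\eta$ is the amount by which the number of nonzero entries of the projection exceeds the squared ratio of the target norms.
For $\log\eta\gg w^{7/8}$ we prove a matching lower bound, valid for all randomized constant space algorithms with adaptive access to the input.
In particular, with words of $\Theta(\log n)$ bits, the vectors with $\eta\geq E$ can be projected in linear time and constant space if and only if $E=n^{\Omega(1)}$.
\end{abstract}

\section{Introduction}
Many learning methods produce sparse representations by prescribing a degree of sparseness and restoring it after every update.
A common choice for this purpose is the measure of Hoyer~\cite{Hoyer2004},
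\begin{displaymath}
  \sigma(x):=\frac{\sqrt{n}-\norm{x}_1/\norm{x}_2}{\sqrt{n}-1}\qquad\text{for }x\in\R^n\setminus\{0\}.
\end{displaymath}
A target degree $\sigma^*\in(0,1)$ fixes the ratio of the two norms, and it is restored by the Euclidean projection onto
\begin{displaymath}
  D:=\{z\in\R_{\geq0}^n\mid\norm{z}_1=\lambda_1\text{ and }\norm{z}_2=\lambda_2\},\qquad\text{where }\kappa:=\lambda_1^2/\lambda_2^2\in(1,n).
\end{displaymath}

The first method for this non-convex problem alternates between simpler projections~\cite{Hoyer2004,Theis2005}.
It was later shown that the result is a shifted, truncated and rescaled copy of the input, and that the shift can be found by sorting~\cite{Potluru2013}.
Following an approach for simplexes~\cite{Liu2009}, Thom and Palm~\cite{Thom2013} located the shift by root-finding instead.
Their main theorem asserts linear time and constant additional space, and their algorithm only reads the input until it writes the result.

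That theorem treats the machine precision as a constant.
Each bisection step scans the whole vector, and the analysis in~\cite{Thom2015} allows $w$ steps for entries of $w$ bits.
Since $w\geq\log n$ is needed for the entries to be distinct, the bound is then no better than $O(n\log n)$.
This logarithmic growth is visible in the bisection experiments of~\cite{Thom2013}.
Liu, Wang and Song~\cite{Liu2019} subsequently described the projection for all inputs and gave methods without sorting whose worst-case time is $O(n\log n)$.
Pruning with medians or random pivots, as known from simplexes~\cite{Brucker1984,Duchi2008}, achieves linear time, but it needs an array that can be rearranged.

In this paper we keep the input read-only and the space constant, and we take the precision into account.
The decisive quantity is the \emph{excess} $\eta:=\norm{p}_0-\kappa$ of the projection $p$, where $\norm{p}_0$ counts its nonzero entries.
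Theorem~\ref{thm:upper} lowers the running time from $O(nw)$ to an expected
\begin{displaymath}
  O\left(n\cdot\min\left\{\sqrt{w},\ \frac{w}{\log(2+\eta)}\right\}\right).
\end{displaymath}
For $w=O(\log n)$ this is $O(n\sqrt{\log n})$ on all inputs.
If in addition $\sigma^*$ is fixed, it is $O(n)$ unless the nonzero entries of $p$ are nearly equal.

Theorem~\ref{thm:lower} shows that the term $nw/\log\eta$ cannot be improved when $\log\eta\gg w^{7/8}$.
As a consequence, no algorithm with read-only input and words of $\Theta(\log n)$ bits achieves linear time and constant space on all vectors.
The closest earlier lower bounds concern the median, and they assume that the algorithm is based on comparisons~\cite{Chan2010} or reads the input in an order that does not depend on the data~\cite{Beame2015}.
As pointed out in~\cite{Beame2015}, the standard methods for unrestricted algorithms fail when the answer can be guessed and verified in one scan, which is also the case here.
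Our proof needs neither assumption.

\section{Notation and Prerequisites}
Logarithms are to base two, and $e\in\R^n$ is the vector of ones.
Entries of a vector are always counted with multiplicity.
The smallest and largest entry of $x$ are $x_{\min}$ and $x_{\max}$.

We use a random access machine with words of $w\geq\log n$ bits.
Comparisons, the four integer operations and drawing a random word take constant time.
The input is a fixed-point vector.
Positive scaling does not change its projection, so we take $x\in\{0,\dots,2^w-1\}^n$.
The number $\kappa$ is given as a quotient of integers with $O(w)$ bits.
The input is read-only and the result is written to a write-only stream.
\emph{Constant space} means that all other memory consists of $O(1)$ words.
As in~\cite{Thom2013}, the coordinates of the result are given by a closed-form expression, for which we charge constant time each.
All other computations are exact and involve only rational numbers with $O(w)$ bits.

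\begin{definition}
For $\alpha\in\R$ let $q(\alpha):=\max(x-\alpha e,\,0)$, and put $\ell_1(\alpha):=\norm{q(\alpha)}_1$, $\ell_2(\alpha):=\norm{q(\alpha)}_2$ and $d(\alpha):=\norm{q(\alpha)}_0$.
The \emph{auxiliary function} and its \emph{rate of descent} are
\begin{displaymath}
  \Phi:=\ell_1^2-\kappa\ell_2^2\qquad\text{and}\qquad\Theta:=2\ell_1\cdot(d-\kappa).
\end{displaymath}
\end{definition}
This form of the auxiliary function is taken from~\cite{Liu2019}.
One scan through $x$ evaluates all of these functions at a given point.
Away from the entries of $x$ we have $\ell_1'=-d$ and $(\ell_2^2)'=-2\ell_1$, hence $\Phi'=-\Theta$.
Since $\Phi$ is continuous,
\begin{equation}
  \label{eq:integral}
  \Phi(\alpha)-\Phi(\beta)=\int_\alpha^\beta\Theta(t)\,dt\qquad\text{for all }\alpha\leq\beta.
\end{equation}

\section{Representation of the Projection}
The following description is known~\cite{Potluru2013,Thom2013,Liu2019}.
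We include a short proof for completeness.

\begin{lemma}
\label{lem:rep}
Let $t$ be the number of entries equal to $x_{\max}$.
\begin{enumerate}
  \item Let $t\geq\kappa$ and $\delta:=\sqrt{(t\lambda_2^2-\lambda_1^2)/(t-1)}$.
  A projection of $x$ onto $D$ is obtained by placing $(\lambda_1+(t-1)\delta)/t$ at the first maximal entry, $(\lambda_1-\delta)/t$ at the other maximal entries, and zero elsewhere.
  \item Let $t<\kappa$.
  Then $\Phi$ has exactly one zero $\alpha^*<x_{\max}$.
  We have $d(\alpha^*)>\kappa$, and $\Phi(\alpha)>0$ holds if and only if $\alpha<\alpha^*$.
  The projection is unique and equals $p=\lambda_1q(\alpha^*)/\ell_1(\alpha^*)$.
  \item In case (b), let $m$ be the number of entries $x_i\geq\alpha^*$, let $\Sigma_1$ be their sum and $\Sigma_2$ the sum of their squares. Then
  \begin{displaymath}
    \ell_1(\alpha^*)=\sqrt{\frac{\kappa(m\Sigma_2-\Sigma_1^2)}{m-\kappa}}\qquad\text{and}\qquad\alpha^*=\frac{\Sigma_1-\ell_1(\alpha^*)}{m}.
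  \end{displaymath}
\end{enumerate}
\end{lemma}
\begin{proof}
All points of $D$ have the same length, so the projections are the maximizers of $x^Tz$ over $z\in D$.

(a) The given vector is non-negative because $\delta\leq\lambda_1$, and a direct computation shows that it has the required norms.
It attains the upper bound $x^Tz\leq\lambda_1x_{\max}$.

(b) The set on which $d>\kappa$ is an interval $(-\infty,\theta)$ with $\theta<x_{\max}$.
By~\eqref{eq:integral}, $\Phi$ is strictly decreasing on $(-\infty,\theta]$ and non-decreasing on $[\theta,x_{\max}]$.
Just below $x_{\max}$ it equals $t(t-\kappa)(x_{\max}-\alpha)^2<0$, so it is negative on all of $[\theta,x_{\max})$.
It vanishes from $x_{\max}$ on, and it tends to infinity for $\alpha\to-\infty$ because $n>\kappa$.
This gives the claims on $\alpha^*$, and $\Phi(\alpha^*)=0$ means that $p\in D$.
For every $z\in D$,
\begin{displaymath}
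  x^Tz\leq\alpha^*\lambda_1+q(\alpha^*)^Tz\leq\alpha^*\lambda_1+\ell_2(\alpha^*)\lambda_2.
\end{displaymath}
Both inequalities are tight for $z=p$, and the second one is tight for no other point.

(c) The expression $m\Sigma_2-\Sigma_1^2$ is unchanged when $\alpha^*$ is subtracted from the $m$ entries.
It therefore equals $m\ell_2(\alpha^*)^2-\ell_1(\alpha^*)^2=(m/\kappa-1)\ell_1(\alpha^*)^2$.
Finally, $\ell_1(\alpha^*)=\Sigma_1-m\alpha^*$.
\end{proof}

Case (a) is settled by two scans, so we assume case (b) from now on.
By (c), it suffices to find a number $\xi<\alpha^*$ such that no entry lies strictly between $\xi$ and $\alpha^*$.
The excess is $\eta=d(\alpha^*)-\kappa>0$, and it is usually large:

\begin{remark}
\label{rem:excess}
The variance of the nonzero entries of $p$, divided by their squared mean, is $d(\alpha^*)\lambda_2^2/\lambda_1^2-1=\eta/\kappa$.
Moreover, $\kappa\geq(1-\sigma^*)^2n$.
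For fixed $\sigma^*$ we thus have $\eta=n^{\Omega(1)}$ as soon as the relative standard deviation of these entries is at least $n^{-1/2+\epsilon}$ for a constant $\epsilon>0$.
\end{remark}

\section{Approaching the Zero of the Auxiliary Function}
\label{sect:zero}
A bisection step spends a whole scan on a single bit of $\alpha^*$.
We instead evaluate $\Phi$ exactly at one point and estimate only the corrections for nearby points, using small samples.
Sampling between exact scans is familiar from selection~\cite{Floyd1975,Munro1996} and from variance-reduced gradient methods~\cite{Johnson2013}.

Throughout this section, $\xi\in[0,\alpha^*)$ is an integer with $\Delta:=d(\xi)-\kappa\geq2^{32}$.
Let $G\geq16$ be the largest power of two with $G^8\leq\Delta$, and define
\begin{displaymath}
  \nu:=\Phi(\xi)/\Theta(\xi)\qquad\text{and}\qquad W:=\min\{G\nu,\ \ell_1(\xi)/\kappa\}.
\end{displaymath}
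Here $\nu$ is the length of a Newton step, and $W$ is the width of the window that will be searched.
The functions $\ell_1$ and $d$ are non-increasing and $d(\alpha^*)>\kappa$.
Hence
\begin{equation}
  \label{eq:mono}
  \Theta(\beta)\leq\Theta(\alpha)\text{ whenever }\alpha\leq\alpha^*\text{ and }\alpha\leq\beta,\qquad\text{and}\qquad\alpha^*\leq\xi+\ell_1(\xi)/\kappa.
\end{equation}
For an integer $c\in(\xi,\xi+W]$ and $j\in\{0,1,2\}$, let $m_j$ be the sum of $(c-x_i)^j$ over all $i$ with $\xi<x_i\leq c$, so that $m_0$ is the number of these indices.
Then
\begin{equation}
  \label{eq:split}
  \Phi(c)=\Big(\sum_{x_i>\xi}(x_i-c)+m_1\Big)^2-\kappa\Big(\sum_{x_i>\xi}(x_i-c)^2-m_2\Big).
\end{equation}
Both sums are available in constant time once the number, the sum and the sum of squares of the entries above $\xi$ have been stored.

\begin{definition}
Let $n'$ be the power of two in $[n,2n)$.
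The \emph{test at $c$} draws $n'/G$ independent uniform indices from $\{1,\dots,n'\}$.
Let $\hat{m}_j$ be the sum of $G(c-x_i)^j$ over the drawn indices $i\leq n$ with $\xi<x_i\leq c$.
Let $\hat{\Phi}$ be the right-hand side of~\eqref{eq:split} with $\hat{m}_j$ in place of $m_j$.
The test \emph{accepts} if $\hat{m}_0\leq2\Delta$ and $\hat{\Phi}>\Phi(\xi)/G$, and it \emph{rejects} otherwise.
It \emph{fails} if it accepts although $\Phi(c)\leq0$, or rejects although $\Phi(c)>2\Phi(\xi)/G$.
\end{definition}

The sample need not be stored, so a test takes $O(n/G)$ time and constant space.

\begin{lemma}
\label{lem:test}
A test fails with probability at most $36/G^3$.
\end{lemma}
\begin{proof}
The estimate $\hat{m}_j$ has mean $m_j$ and variance at most $Gm_0W^{2j}$.
Note that $m_0>\Delta$ implies $d(c)<\kappa$, and hence $\Phi(c)\leq0$.

If $m_0>3\Delta$, the test can therefore fail only by accepting.
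This requires $\hat{m}_0<2m_0/3$, which by Chebyshev's inequality has probability at most $9G/m_0\leq3/G^7$.

Now let $m_0\leq3\Delta$.
By Chebyshev's inequality, the three bounds $\abs{\hat{m}_j-m_j}\leq\Delta W^j/(2G^2)$ hold except with probability $3\cdot12G^5/\Delta\leq36/G^3$.
Assume that they hold, and put $\delta:=\Delta W/(2G^2)$.
From $W\leq G\nu$ we obtain $\ell_1(\xi)\delta\leq\Phi(\xi)/(4G)$.
Together with $\Phi\leq\ell_1^2$ this gives $\delta\leq\ell_1(\xi)$.
Since also $\kappa W\leq\ell_1(\xi)$,
\begin{displaymath}
  \vert\hat{\Phi}-\Phi(c)\vert\leq2\ell_1(c)\delta+\delta^2+\kappa W\delta\leq4\ell_1(\xi)\delta\leq\Phi(\xi)/G.
\end{displaymath}
Acceptance thus implies $\Phi(c)>0$.
Rejection because of $\hat{\Phi}$ implies $\Phi(c)\leq2\Phi(\xi)/G$.
Rejection because of $\hat{m}_0$ implies $m_0>\Delta$, and so $\Phi(c)\leq0$.
\end{proof}

\begin{algorithm}[t]
  \caption{One round of sampled bisection.}
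  \label{alg:round}
  \KwIn{$x$, $\kappa$ and an integer $\xi\in[0,\alpha^*)$ with $d(\xi)-\kappa\geq2^{32}$.}
  \KwOut{An integer $\xi'\in[\xi,\alpha^*)$.}
  Scan $x$ for the number, the sum and the sum of squares of the entries above $\xi$\;
  Compute $G$, $\nu$ and $W$, and set $a:=\xi$ and $b:=\xi+\lfloor W\rfloor+1$\;
  \While{$b-a>\max\{1,\ \nu/G\}$}{
    $c:=\lfloor(a+b)/2\rfloor$\;
    \leIf{the test at $c$ accepts}{$a:=c$}{$b:=c$}
  }
  Evaluate $\Phi(a)$ and $\Phi(a+1)$ exactly\;
  \KwRet the largest $\xi'\in\{\xi,\ a,\ a+1\}$ with $\Phi(\xi')>0$\;
\end{algorithm}

Algorithm~\ref{alg:round} bisects the window with these tests.
We measure its progress by the product of value and slope, a potential borrowed from Radzik's analysis of Newton's method~\cite{Radzik1992}.

\begin{lemma}
\label{lem:round}
Algorithm~\ref{alg:round} takes $O(n)$ time and constant space, and it always returns an integer $\xi'\in[\xi,\alpha^*)$.
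With probability at least $1/2$,
\begin{displaymath}
  \xi'+1\geq\alpha^*\qquad\text{or}\qquad\Phi(\xi')\Theta(\xi')\leq\Delta^{-1/32}\,\Phi(\xi)\Theta(\xi).
\end{displaymath}
\end{lemma}
\begin{proof}
The last line guarantees $\xi\leq\xi'<\alpha^*$.
After $k$ tests, $b-a\leq\lceil(G\nu+1)/2^k\rceil$.
Hence there are at most $2\log G+2$ tests, and their total cost is $O(n)$.
By Lemma~\ref{lem:test}, the probability that one of them fails is at most $36(2\log G+2)/G^3<1/2$.

Suppose that none fails, so that $\Phi(a)>0$ at the end.
If $\Phi(a+1)\leq0$, then $\xi'=a$ and the first alternative holds.
Otherwise $\xi'=a+1$ and $0\leq b-\xi'\leq\nu/G$.
We distinguish two cases.

If $\Phi(b)\leq2\Phi(\xi)/G$, then~\eqref{eq:integral} and~\eqref{eq:mono} give $\Phi(\xi')\leq\Phi(b)+\Theta(\xi)\nu/G\leq3\Phi(\xi)/G$.

If $\Phi(b)>2\Phi(\xi)/G$, then $b$ was not rejected and still has its initial value, so $\xi+W<b<\alpha^*$.
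By~\eqref{eq:mono} this forces $W=G\nu$, and thus $\xi'-\xi\geq G\nu/2$.
Now $\Phi(\xi)\geq\Phi(\xi)-\Phi(\xi')\geq\Theta(\xi')G\nu/2$, that is $\Theta(\xi')\leq2\Theta(\xi)/G$.

Neither factor increases, so in both cases the product is multiplied by at most $3/G\leq G^{-1/2}$.
The claim follows from $G^{16}\geq(2G)^8>\Delta$.
\end{proof}

\section{A Faster Constant Space Projection Algorithm}
The number $d(\xi)-\kappa$ plays two roles.
While it is large, a round of sampled bisection makes much progress.
When it is small, few entries remain between $\xi$ and $\alpha^*$, and random pivots eliminate them quickly.
Algorithm~\ref{alg:proj} switches from one method to the other near $2^{\sqrt{w}}$.

\begin{algorithm}[t]
  \caption{Projection onto $D$ with read-only input and constant space.}
  \label{alg:proj}
  \KwIn{$x\in\{0,\dots,2^w-1\}^n$ and $\lambda_1,\lambda_2$ with $\kappa=\lambda_1^2/\lambda_2^2\in(1,n)$.}
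  \KwOut{A projection of $x$ onto $D$.}
  \lIf{at least $\kappa$ entries equal $x_{\max}$}{\KwRet the vector of Lemma~\ref{lem:rep}(a)}
  $R:=2^{32+\lceil\sqrt{w}\rceil}$\;
  \leIf{$\Phi(0)>0$}{$\xi:=0$}{$\xi:=-1$}
  \While{$\Phi(\xi+1)>0$ and $d(\xi)-\kappa\geq R$}{
    Replace $\xi$ by the result of Algorithm~\ref{alg:round}\;
  }
  \If{$\Phi(\xi+1)>0$}{
    \Repeat{$\Phi(\up)\leq0$ and at most $8R$ entries lie in $(\xi,\up)$}{
      Scan $x$ and select each entry above $\xi$ independently with probability $1/(2R)$\;
      $\up:={}$the smallest selected entry, or $x_{\max}$ if there is none\;
    }
    \While{some entry lies in $(\xi,\up)$}{
      Draw one of these entries uniformly at random and call it $c$\;
      \leIf{$\Phi(c)>0$}{$\xi:=c$}{$\up:=c$}
    }
  }
  Apply Lemma~\ref{lem:rep}(c) to the entries above $\xi$\;
  \KwRet $\lambda_1q(\alpha^*)/\ell_1(\alpha^*)$\;
\end{algorithm}

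\begin{theorem}
\label{thm:upper}
For every input and every outcome of its random choices, the result of Algorithm~\ref{alg:proj} is a projection onto $D$.
The algorithm only reads $x$ and uses constant space.
It takes $O(n)$ time in the case of Lemma~\ref{lem:rep}(a), and otherwise its expected running time is
\begin{displaymath}
  O\left(n\cdot\min\left\{\sqrt{w},\ \frac{w}{\log(2+\eta)}\right\}\right).
\end{displaymath}
\end{theorem}
\begin{proof}
The integer $\xi$ stays below $\alpha^*$.
At the end, either $\alpha^*\leq\xi+1$, or $\alpha^*\leq\up$ and no entry lies in $(\xi,\up)$.
In both cases the entries above $\xi$ are exactly those with $x_i\geq\alpha^*$, so the result is correct by Lemma~\ref{lem:rep}.
A uniform entry from an interval is drawn by counting the candidates in one scan and fetching one of them in a second scan.
Thus each iteration of each loop takes $O(n)$ expected time and constant space.
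It remains to count the iterations.
If $\Phi(0)\leq0$, there are none.

In the first loop, the potential $\Phi(\xi)\Theta(\xi)$ starts at no more than $2n\ell_1(0)^3\leq2^{7w+1}$ and never increases.
While the loop condition holds, we have $\ell_1\geq1$ and $d=d(\xi)$ on $[\xi,\xi+1)$, because the entries are integers.
Hence $\Theta\geq1$ on this interval, and the potential is at least one by~\eqref{eq:integral}.
Moreover $d(\xi)-\kappa\geq\max\{R,\eta\}$.
By Lemma~\ref{lem:round}, each iteration ends the loop or divides the potential by at least $\max\{R,\eta\}^{1/32}$, with conditional probability at least $1/2$.
The expected number of iterations is therefore $O(1+w/\log\max\{R,\eta\})$.
This is within the claimed bound since $\eta\leq2^w$.

The other two loops are reached only if $\eta\leq d(\xi)-\kappa<R$.
Then $\sqrt{w}=O(w/\log(2+\eta))$, so it suffices to bound their iterations by $O(\sqrt{w})$.
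Fewer than $R$ entries lie in $(\xi,\alpha^*)$, and one of them is selected with probability at most $1/2$.
If there are at least $8R$ entries above $\xi$, then none of the $8R$ smallest is selected with probability at most $\exp(-4)$.
Each iteration of the second loop is thus the last one with probability at least $1/3$.
In the third loop, each pivot removes at least a quarter of the remaining entries with probability at least $1/2$.
This loop therefore has $O(\log R)=O(\sqrt{w})$ iterations in expectation.
\end{proof}

The deterministic guarantee of~\cite{Thom2013} need not be given up.
If Algorithm~\ref{alg:proj} is run in lockstep with plain bisection on the sign of $\Phi$, the expected time at most doubles, and no run takes more than $O(nw)$ operations.

\section{Vectors That Are Hard to Project}
\label{sect:hard}
We now prepare the lower bound.
The idea is to hide a path through a tree in the vector, in such a way that the numbers on each portion of the path determine the next portion.
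This is a variant of pointer jumping~\cite{Nisan1993}, and nested instances of a related kind have been used for the median~\cite{Chakrabarti2008,Beame2015}.

Fix integers $M\geq1$, $\kappa\geq2$ and $E\geq2$ with $\kappa+2E\leq n$.
The number $M$ will be the workspace in words.
Put $\rho:=w/\log E$, and assume
\begin{equation}
  \label{eq:range}
  \rho\geq2^{12}\qquad\text{and}\qquad M^2\rho^8\leq w.
\end{equation}
Let $K:=\lfloor\rho/2^{12}\rfloor$, let $J$ be the largest integer with $w^J\leq E^{1/(32K)}$, and set
\begin{gather*}
  P:=w^J,\qquad Q:=P^4,\qquad B:=P^8,\\
  s:=\lceil64MK^2\rho\rceil,\qquad\mu:=2^{8s}w^3,\qquad\Lambda:=J(w^8\mu)^s2^{K^2}.
\end{gather*}

\begin{remark}
\label{rem:param}
We have $J\geq1$ and
\begin{enumerate}
  \item $B^{K+1}\leq\sqrt{E}$ and $2^{KMw}\leq P^s$,
  \item $64MK^2\leq s\leq\sqrt{w}$ and $(2s)^J\leq P$,
  \item $20K\Lambda^2\leq P$ and $2^{4s+2}\mu\leq P\leq n$.
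\end{enumerate}
\end{remark}
\begin{proof}
Let $U:=w/\rho^2$.
By~\eqref{eq:range} we have $w\geq2^{96}$ and $U\geq w^{3/4}$, so $\log w\leq\sqrt{U}$.
Since $\log E/(32K)\geq128U$, it follows that $J\geq1$ and $\log P\geq\log E/(64K)\geq64U$.
Now $B^{K+1}\leq P^{16K}\leq\sqrt{E}$ and $s\log P\geq MK\rho\log E=KMw$, which is (a).
Next, $s\leq M\rho^3\leq\sqrt{U}$ by~\eqref{eq:range}, which gives (b).
Consequently $\log\mu\leq11\sqrt{U}$ and $\log\Lambda\leq21U$, and (c) follows from $\log P\geq64U$.
\end{proof}

\begin{definition}
Consider the complete tree of degree $w^8$ and depth $(K+1)J$.
A node of depth $i$ has \emph{stage} $\lceil i/J\rceil$.
Every node of stage at most $K$ carries $\mu$ \emph{variables} with values in $\{0,\dots,Q-1\}$.
Let $\mathcal{Y}$ be the set of all \emph{assignments} of values to the variables.

By reading blocks of $J$ edges as numbers in base $w^8$, we write a leaf as $v=(v_0,\dots,v_K)$ with $v_k\in\{0,\dots,B-1\}$.
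Its ancestors of stage $k$ are determined by $v_0,\dots,v_{k-1}$.
The \emph{path} of $y\in\mathcal{Y}$ leads from the root to the leaf $\pi(y)=(\pi_0,\dots,\pi_K)$, where $\pi_k$ is defined recursively as the sum of all variables at the nodes of stage $k$ on the path.
\end{definition}

This is well-defined because $J\mu Q\leq B$.
Note that $\pi_k$ depends only on variables of stage at most $k$.

\begin{lemma}
\label{lem:embed}
There are $n$ \emph{tokens} with values in $\{0,\dots,2^w-1\}$ that have the following properties.
\begin{enumerate}
  \item Every variable owns two tokens, whose values depend on this variable only.
  All other tokens have constant values.
  \item Let $y\in\mathcal{Y}$, and let $x$ list the values of the tokens in any order.
  Then the projection $p$ of $x$ is unique, its excess lies in $[E,2E]$, and $\norm{p}_0$ determines $\pi(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
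Let $v^1,\dots,v^r$ be the leaves in lexicographic order.
We first form groups $0,\dots,r$ of \emph{light} tokens.
Group $0$ receives $E$ constant tokens, and every other group receives one.
If the leaves below a node are $v^i,\dots,v^{i'}$, then each variable of this node has an \emph{upper} token in group $i-1$ and a \emph{lower} token in group $i'$.
There are at most $2\mu B^K$ variables, so the number of light tokens is at most $E+B^{K+1}+4\mu B^K\leq2E$.
Let $n_i$ be the size of group $i$, and let $N_j:=n_0+\dots+n_{j-1}$.
Then $E\leq N_1<\dots<N_r\leq2E$.

\emph{Values of the light tokens.}
Put $g_k:=E^{2(K+1-k)}$ and $\tau:=E^{2(K+2)}$.
To the leaves we attach the heights
\begin{displaymath}
  h_j:=\tau+\sum_{k=0}^Kg_kv^j_k\in[\tau,2\tau],
\end{displaymath}
and we let $\phi_0:=0$, $\phi_r:=3\tau$ and $\phi_j:=(h_j+h_{j+1})/2$ for $0<j<r$.
Starting with $a_0:=3\tau$, define for $j=1,\dots,r$ the affine function
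\begin{displaymath}
  f_j(\alpha):=\sum_{i<j}n_i(a_i-\alpha),
\end{displaymath}
the real number $t_j$ with $f_j(t_j)=h_j$, and the smallest integer $a_j$ with $f_j(a_j)\leq\phi_j$.
The constant tokens of group $j$ have the value $a_j$.
A token of group $j$ whose variable has stage $k$ and value $z$ gets the value $a_j-g_kz$ if it is an upper token, and $a_j+g_kz$ if it is a lower token.

\emph{The groups are separated.}
For $0<j<r$ let $\gamma_j:=g_k$, where $k$ is the first block in which $v^j$ and $v^{j+1}$ differ.
Then $h_{j+1}-h_j\geq g_k-2Bg_k/E^2\geq\gamma_j/2$.
A variable with a token in group $j$ belongs to an ancestor of exactly one of these two leaves, so its stage exceeds $k$.
Set $\gamma_0:=\gamma_r:=\tau$.
For all $j$, the values in group $j$ then differ from $a_j$ by at most $Q\gamma_j/E^2$.

The slope of $f_j$ is $-N_j$.
We have $f_1(a_0)=\phi_0$, $f_{j+1}(a_j)=f_j(a_j)$ and $\phi_j-N_j<f_j(a_j)\leq\phi_j$.
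It follows that
\begin{displaymath}
  a_j-t_{j+1}\geq\frac{\gamma_j}{8E}\quad(j<r)\qquad\text{and}\qquad t_j-a_j\geq\frac{\gamma_j}{8E}-1\quad(j>0).
\end{displaymath}
Since $\gamma_j\geq E^2$ and $E/8-Q\geq3$, the values in group $j$ are at least $t_{j+1}+2$ if $j<r$, and at most $t_j-2$ if $j>0$.
In particular, the sequences $(a_j)$ and $(t_j)$ are decreasing, and $E(a_0-a_r)\leq f_r(a_r)\leq3\tau$ gives $a_r\geq0$.
Group $0$ has no lower tokens and group $r$ has no upper tokens.
Thus all light values lie in $[0,3\tau]$, and $2\leq t_j\leq3\tau-2$.

\emph{The path is encoded.}
Let $\pi(y)=v^j$, and let $f(\alpha)$ be the contribution of the light tokens to $\ell_1(\alpha)$.
For $\abs{\alpha-t_j}\leq1$, exactly the groups $0,\dots,j-1$ contribute.
If they contain both tokens of a variable, the two displacements cancel.
They contain just one token, namely the upper one, if and only if the variable belongs to an ancestor of $v^j$.
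Hence
\begin{displaymath}
  f(t_j)=h_j-\sum_{k=0}^Kg_k\pi_k=\tau\qquad\text{and}\qquad f(t_j\mp1)=\tau\pm N_j.
\end{displaymath}

\emph{The remaining tokens.}
We add $\kappa-2$ tokens of value $\tau^3$ and two tokens of values $\tau^3\pm\tau^2$, and we fill up with zeros.
All values are below $2\tau^3\leq E^{19K}\leq2^{w/2}$.
The maximum is attained once, so Lemma~\ref{lem:rep}(b) applies.
Let $\tilde{f}(\alpha)\in[0,f(\alpha)^2]$ be the contribution of the light tokens to $\ell_2(\alpha)^2$.
For $\alpha\in[0,3\tau]$ we have $\ell_1=\kappa(\tau^3-\alpha)+f$ and $\ell_2^2=\kappa(\tau^3-\alpha)^2+2\tau^4+\tilde{f}$, and therefore
\begin{displaymath}
  \frac{\Phi(\alpha)}{2\kappa}=\tau^3\big(f(\alpha)-\tau\big)-\alpha f(\alpha)+\frac{f(\alpha)^2}{2\kappa}-\frac{\tilde{f}(\alpha)}{2}.
\end{displaymath}
At $\alpha=t_j\mp1$ the first term is $\pm N_j\tau^3$.
There $f(\alpha)\leq2\tau$, so the sum of the other terms has modulus at most $8\tau^2$.
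Thus $\abs{\alpha^*-t_j}<1$ and $\norm{p}_0=\kappa+N_j$, which proves (b).
\end{proof}

\section{Optimality of the Algorithm}
We keep the setting of Section~\ref{sect:hard} and first consider a deterministic \emph{program} with $2^{Mw}$ states and a fixed initial state.
In each step, the time and the state determine a position of $x$ that is read.
The time, the state and the value found there determine the next state.
The final state determines the answer.
No restriction is placed on these functions.

The program runs for $K$ \emph{phases}, each of which consists of $K$ \emph{segments} of $\lfloor n/(8K)\rfloor$ steps.
An \emph{arrangement} is a bijection between the tokens and the positions.
Together with an assignment it yields an input vector, and hence a run of the program.
A variable is \emph{read} when one of its tokens is read.
The \emph{$k$-trace} of a run is the list of the states at all segment boundaries of the first $k$ phases.

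We will show that $k$ phases are not enough to narrow down $\pi_k$.
Cutting a computation into segments and exchanging inputs that are read in disjoint sets of segments is a classical technique~\cite{Okolnishnikova1993,Beame2001,Ajtai2002}.
Our induction over the phases is modelled on round elimination~\cite{Miltersen1998}.
We combine the two for adaptive programs by exchanging only $s$ variables at a time, chosen next to the path.
The first step is to show that a random arrangement prevents the program from aiming at the variables of a particular node.

\begin{definition}
A \emph{plan} for $y\in\mathcal{Y}$ consists of $s$ assignments that each differ from $y$ in at most $s$ variables, and for each of them a set of segments with one starting state per segment.
The plan is executed by running each of these segments from its starting state on the respective assignment.
Given an arrangement, $y$ is \emph{regular} if the following holds for every plan for $y$ that leaves at least $2^{-4s}n$ positions unread: every node of stage at most $K$ has a variable that the plan does not read.
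\end{definition}

\begin{lemma}
\label{lem:regular}
Under a uniformly random arrangement, each $y\in\mathcal{Y}$ is regular with probability at least $5/6$.
\end{lemma}
\begin{proof}
Fix a plan and a node.
Execute the plan, and reveal the token at a position when this position is first read.
Afterwards reveal the remaining positions from left to right.
Each revealed token is uniform among those not yet seen.
Hence the last $m:=\lceil2^{-4s}n\rceil$ tokens form a uniformly random set of that size.
If the plan leaves at least $m$ positions unread, it reads no token from this set.

Examine the $\mu$ variables of the node one after another.
Whatever the outcome for the earlier ones, both tokens of the next one lie in the set with probability at least $((m-2\mu)/n)^2\geq2^{-8s}/4$, by Remark~\ref{rem:param}(c).
The probability that this happens for none of them is at most $\exp(-2^{-8s}\mu/4)=\exp(-w^3/4)$.

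There are at most $E\leq2^w$ nodes, and at most $E$ pairs of a variable and a value.
By Remark~\ref{rem:param}(b), the number of plans is at most $\big(2^{ws}(2^{Mw}+1)^{K^2}\big)^s\leq2^{2s^2w}\leq2^{2w^2}$.
The claim follows from $2^{2w^2+w}\exp(-w^3/4)\leq1/6$.
\end{proof}

For the next definition and the two lemmas after it, the arrangement is fixed.

\begin{definition}
For $1\leq k\leq K$, a \emph{$k$-frame} is a pair $(A,F)$.
Here $A$ contains one variable from each of $s$ distinct sibling nodes of stage $k$, and $F$ is a set of at most $K$ segments from the first $k$ phases.
The only $0$-frame consists of one fixed variable of the root and $F=\emptyset$.
\begin{enumerate}
  \item An assignment \emph{meets} the frame if a variable of $A$ lies on its path.
  It \emph{fits} the frame if in addition its run reads variables of $A$ during the first $k$ phases only in segments from $F$.
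  \item A \emph{$k$-class} is the set of all assignments that fit a given $k$-frame and have given values outside $A$ and a given $k$-trace.
  \item A set $Y\subseteq\mathcal{Y}$ is \emph{$k$-narrow} if $\pi_k$ takes at most $P$ values on the intersection of $Y$ with any $k$-class.
\end{enumerate}
\end{definition}

A path has at most $J$ nodes of each stage, a family of siblings carries $w^8\mu$ variables, and there are $K^2$ segments.
Every assignment therefore meets at most $\Lambda$ different $k$-frames.

\begin{lemma}
\label{lem:frame}
Let $k<K$.
Consider $2s$ regular members of a $k$-class with frame $(A,F)$ whose paths pass through $2s$ distinct siblings of stage $k+1$.
Then $s$ of them fit a common $(k+1)$-frame $(A',F')$ and meet it in pairwise distinct variables.
Moreover, $F'$ lies in the first $k$ phases and is disjoint from $F$.
\end{lemma}
\begin{proof}
Call the segments of the first $k$ phases outside $F$ \emph{shared}.
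The $2s$ runs coincide in a shared segment, because they enter it in the same state and do not read $A$.
Call the segments of $F$ and those of phase $k+1$ \emph{private}.

The shared segments have at most $Kn/8$ steps, so at most $n/8$ positions are read in more than $K$ of them.
Each run has at most $n/4$ private steps, so at most $n/2$ positions are read privately by more than $s$ runs.
To each of the remaining positions, of which there are at least $3n/8$, we attach two pieces of data: the set of shared segments that read it, and a set of $s$ runs that do not read it privately.
There are at most $2^{K^2}2^{2s}\leq2^{3s}$ possibilities.
Hence at least $2^{-4s}n$ positions receive the same set $F'$ of at most $K$ shared segments and the same $s$ runs.

The segments of these $s$ runs that belong to the first $k+1$ phases but not to $F'$ form a plan for any one of the $s$ assignments.
This plan leaves at least $2^{-4s}n$ positions unread.
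By regularity, each of the $s$ corresponding siblings has a variable that the plan does not read.
These variables form $A'$.
\end{proof}

\begin{lemma}
\label{lem:removal}
Let $k<K$, and let $Y$ be a $(k+1)$-narrow set of regular assignments.
Then $Y$ can be made $k$-narrow by removing at most $2\Lambda^2\abs{\mathcal{Y}}/P$ assignments.
\end{lemma}
\begin{proof}
A \emph{cell} is specified by a $k$-frame $(A,F)$, a $(k+1)$-frame $(A',F')$ with $F'$ in the first $k$ phases and disjoint from $F$, values for the variables outside $A\cup A'$, and a $k$-trace.
It consists of all assignments that fit both frames and have these values and this $k$-trace.
We only consider nonempty cells.
Every assignment lies in at most $\Lambda^2$ of them.
We write a member of a cell as $(\omega,z)$, where $\omega$ lists the values on $A$ and $z=(z_1,\dots,z_s)$ lists those on $A'$.

\emph{Cells are products.}
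Let $(\omega,z)$ and $(\omega',z')$ lie in the same cell.
By induction over the segments of the first $k+1$ phases, the run on $(\omega,z')$ coincides with the run on $(\omega',z')$ in the segments of $F'$, and with the run on $(\omega,z)$ in all others.
Indeed, the former does not read $A$ in $F'$, the latter does not read $A'$ outside $F'$, and both have the same $k$-trace.
Further, $\pi_0,\dots,\pi_k$ do not depend on the values on $A'$, so $(\omega,z')$ meets both frames.
Hence $(\omega,z')$ lies in the cell, which thus has the form $\mathcal{R}\times\mathcal{Z}$.
The argument also shows that every \emph{row} $\{\omega\}\times\mathcal{Z}$ is contained in a single $(k+1)$-class.

\emph{Short lists.}
Partition $\mathcal{R}$ into $\mathcal{R}_1,\dots,\mathcal{R}_s$ according to which variable of $A'$ lies on the path.
In the row of $\omega\in\mathcal{R}_j$, the number $\pi_{k+1}$ equals $z_j$ plus a constant.
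Since $Y$ is $(k+1)$-narrow, the list
\begin{displaymath}
  L(\omega):=\{z_j\mid z\in\mathcal{Z}\text{ and }(\omega,z)\in Y\}
\end{displaymath}
has at most $P$ elements.
Let $L_j$ be the set of values that occur in $L(\omega)$ for more than $\abs{\mathcal{R}_j}/P$ elements $\omega\in\mathcal{R}_j$.
Then $\abs{L_j}\leq P^2$.
All lists refer to the original set $Y$.
In all cells simultaneously, we remove from $Y$ the assignments $(\omega,z)$ of the following two kinds:
\begin{enumerate}[label=(\roman*)]
  \item $\omega\in\mathcal{R}_j$ and $z_j\notin L_j$ for some $j$,
  \item $z\in L_1\times\dots\times L_s$.
\end{enumerate}

\emph{Few assignments are removed.}
For fixed $z$ and $j$, rule (i) removes at most $\abs{\mathcal{R}_j}/P$ assignments.
It therefore removes at most a fraction $1/P$ of each cell, and at most $\Lambda^2\abs{\mathcal{Y}}/P$ assignments in total.

Rule (ii) removes at most $P^{2s}$ assignments from each row, so we count the rows of all cells.
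Whether an assignment meets the two frames does not depend on its values on $A'$.
Hence there are at most $\Lambda^2\abs{\mathcal{Y}}/Q^s$ choices for the two frames together with the values outside $A'$.
Given such a choice, the $k$-trace is determined by the states at the ends of the at most $K$ segments of $F'$, because the other segments do not read $A'$.
By Remark~\ref{rem:param}(a), the number of assignments removed by rule (ii) is at most
\begin{displaymath}
  \frac{\Lambda^2\abs{\mathcal{Y}}}{Q^s}\cdot2^{KMw}\cdot P^{2s}\leq\frac{\Lambda^2\abs{\mathcal{Y}}}{P^s}\leq\frac{\Lambda^2\abs{\mathcal{Y}}}{P}.
\end{displaymath}

\emph{The rest is $k$-narrow.}
Suppose that $\pi_k$ takes more than $P\geq(2s)^J$ values on the remaining members of some $k$-class.
These values are strings of $J$ digits, so some prefix is continued by more than $2s$ distinct digits.
Hence $2s$ remaining members of the class have paths through distinct siblings of stage $k+1$.
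By Lemma~\ref{lem:frame}, $s$ of them lie in a common cell, one in each part $\mathcal{R}_j\times\mathcal{Z}$.
They agree outside $A$, so they share the same $z$.
Since they survived rule (i), we have $z_j\in L_j$ for every $j$.
But then rule (ii) has removed them, a contradiction.
\end{proof}

We can now prove the counterpart of Theorem~\ref{thm:upper}.
The workspace of an algorithm is understood to include all registers and the program counter.

\begin{theorem}
\label{thm:lower}
Let $M\geq1$, $\kappa\geq2$ and $E\geq2$ be integers with $\kappa+2E\leq n$ and $\log E\geq M^{1/4}w^{7/8}$.
Consider a randomized algorithm with read-only input and $M$ words of workspace.
Suppose that it returns $\norm{p}_0$ with probability at least $2/3$ for every $x\in\{0,\dots,2^w-1\}^n$ whose projection $p$ is unique and has excess in $[E,2E]$.
Then on one of these vectors its expected number of read operations is at least
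\begin{displaymath}
  n\left(\frac{w}{2^{18}\log E}-1\right).
\end{displaymath}
\end{theorem}
\begin{proof}
The claim is void for $\rho<2^{12}$, so we may assume~\eqref{eq:range}.
Since $K/48\geq\rho/2^{18}-1$, it suffices to refute that the expected number of reads is at most $Kn/48$ on all vectors from Lemma~\ref{lem:embed}.
Suppose that it is.
Stop the algorithm after $K^2\lfloor n/(8K)\rfloor\geq Kn/16$ reads, and pad shorter runs with idle reads.
By Markov's inequality, the answer is still correct with probability at least $1/3$.

Supply the random bits from independent strings, one for the start and one for the computation after each read.
Once these strings are fixed, the algorithm is a program in the sense of this section.
Draw the strings, the arrangement and the assignment independently and uniformly.
By Lemma~\ref{lem:regular}, the probability that the answer is correct and the assignment is regular is at least $1/6$.
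Fix the strings and the arrangement so that the set $Y$ of such assignments satisfies $\abs{Y}\geq\abs{\mathcal{Y}}/6$.

All members of a $K$-class lead to the same answer, and by Lemma~\ref{lem:embed} a correct answer determines $\pi_K$.
Hence $Y$ is $K$-narrow.
Applying Lemma~\ref{lem:removal} for $k=K-1,\dots,0$ leaves a $0$-narrow set.
The $0$-classes partition $\mathcal{Y}$ into sets of size $Q$, and $\pi_0$ is injective on each of them.
A $0$-narrow set therefore has at most $P\abs{\mathcal{Y}}/Q$ elements.
With Remark~\ref{rem:param}(c) we arrive at the contradiction
\begin{displaymath}
  \frac{\abs{Y}}{\abs{\mathcal{Y}}}\leq\frac{2K\Lambda^2}{P}+\frac{P}{Q}\leq\frac{3}{20}<\frac{1}{6}.\qedhere
\end{displaymath}
\end{proof}

An algorithm that writes out $p$ can count the nonzero entries with $O(1)$ further words, so the theorem applies to it.
Exactness of the output is not essential.
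For the vectors of Lemma~\ref{lem:embed}, the nonzero entries of $q(\alpha^*)$ are at least one and $\ell_2(\alpha^*)\leq2^w$.
Thus $\norm{p}_0$ is already determined by any approximation of $p$ with error below $2^{-w-1}\lambda_2$ in each coordinate.

For the customary word length, the two theorems combine as follows.

\begin{corollary}
\label{cor:threshold}
Let $w=\Theta(\log n)$, and let $\kappa\in[2,n/2]$ and $E\in[2,n/4]$ be integers that may depend on $n$.
Consider the task of projecting read-only vectors with excess at least $E$.
\begin{enumerate}
  \item Linear expected time and constant space can be achieved together if and only if $E=n^{\Omega(1)}$.
  \item If $\log E/(\log n)^{7/8}\to\infty$, the optimal expected time in constant space is $\Theta(n\log n/\log E)$.
  \item Without a condition on the excess, constant space requires $\Omega(n(\log n)^{1/8})$ expected time, and linear expected time requires $\Omega(\sqrt{\log n})$ words.
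\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}.
For an algorithm with $M$ words, counter included, let $E':=\max\{E,\lceil2^{M^{1/4}w^{7/8}}\rceil\}$.
Writing the result takes $n$ steps.
If $E'\leq n/4$, then Theorem~\ref{thm:lower} with $E'$ in place of $E$ shows that the expected time is
\begin{displaymath}
  \Omega\left(n\cdot\min\left\{\frac{w}{\log E},\ \Big(\frac{w}{M^2}\Big)^{1/8}\right\}\right).
\end{displaymath}
If $E'>n/4$, the minimum is bounded and the same estimate holds trivially.
This gives the lower bounds in (a) and (b), and the choice $E=2$ gives (c).
\end{proof}

\section{Conclusion}
We have shown that sampled bisection reduces the cost of the sparseness-enforcing projection from $w$ scans to the equivalent of $O(\min\{\sqrt{w},\,w/\log(2+\eta)\})$ scans in expectation.
The result remains exact, the space remains constant and the input is only read.
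For large excess this running time is optimal among all algorithms with these resources, and for logarithmic word length it marks exactly where linear time is possible.

The results are asymptotic, and the constants in the proofs are far too large for direct use.
The lower bound was proved for integral $\kappa$, and it does not cover algorithms that use the input array as scratch memory.
Two questions remain open.
For $w=\Theta(\log n)$, the worst case over all vectors has only been located between $n(\log n)^{1/8}$ and $n(\log n)^{1/2}$.
We also do not know whether the bound of Theorem~\ref{thm:upper} can be attained without randomness.

\end{document}
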